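# The period of optimal principal component filters for periodically correlated functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic principal component analysis of a periodically correlated functional time series uses filters that have the period of the data. We ask which period the filters should have when the number of scores is held fixed and the spectral density is known. We consider causal linear processes whose coefficient norms have a finite first moment, and whose spectral eigenvalues cross the optimal threshold simply and transversally at $2J>0$ frequencies. For filters with $L$ leads and lags and a period of $S$ cycles, the least excess reconstruction error has exact order $L^{-2}+\rho(S)^2$. Here $\rho(S)$ measures how far the upward crossings are from being aliases of the downward ones. With the best period, the excess is asymptotic to $\pi^2/(6L^2)$ times the sum of the slopes at the upward crossings. Periods $S=o(L)$ attain this constant if and only if $L\rho(S)\to0$. For almost every configuration of crossings, the shortest period that comes within a fixed factor of it is $L^{1-1/\lceil J/2\rceil+o(1)}$.

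## 1 Introduction

Dimension reduction for a time series is more effective when each score may draw on neighboring observations. Brillinger (1975) found the best time-invariant filters for stationary vectors, and Panaretos and Tavakoli (2013) and Hörmann, Kidziński and Hallin (2015) treated stationary sequences of curves. Kidziński, Kokoszka and Mohammadi Jouzdani (2016) considered curves whose covariances repeat with a period $T$. They constructed $T$-periodic filters, proved them optimal among $T$-periodic competitors, and truncated them to $L$ cycles on each side for computation. For stationary data, Peña and Yohai (2014) and Guo, Tan and Huang (2024) proposed ways to obtain short filters. In all these papers, the filters inherit their period from the data.

It is known in signal processing that a longer period can help, even for stationary input. For a prescribed period and unlimited length, the optimum is the principal component filter bank, see Tsatsanis and Giannakis (1995) and Akkarakaran and Vaidyanathan (2001). Pandharipande and Dasgupta (2002) treat cyclostationary input.

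The closest work on finite length concerns one orthonormal filter with a prescribed decimation rate. Aas, Duell and Mullis (1995) and Kirac and Vaidyanathan (1998) solved certain two-channel problems exactly, and Tuqan and Vaidyanathan (2000) reduced the design problem to a convex program. In a related variational problem for a half-filled chain of free fermions, Shirakawa, Seki and Yunoki (2021) observed an error proportional to the inverse square of the circuit depth. To our knowledge, these literatures contain neither a general sharp constant for the cost of finite length nor a determination of the periods that attain it.

This paper supplies both, for causal linear processes whose eigenvalues cross a threshold transversally (Conditions 1 and 2 below). The competing filters need not be orthogonal, and the filters that compute the scores may differ from those that reconstruct the curves. The good periods are determined by arithmetic relations among the crossing frequencies. With six or more crossings, typically no fixed period will do, and the period must grow as a definite power of the length. Two classical tools are used: the band-limited approximation to the sign function of Vaaler (1985), and overlapping tapers in the manner of Coifman and Meyer (1991).

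Notation is collected in Section 2, and the results are stated in Section 3. Section 4 constructs the filters, and Section 5 works out an example. The proofs are in Section 6.

## 2 Notation and Preliminaries

Let $\mathcal H$ be the real space $L^2([0,1])$, and let $\{X_t\}$ be a mean zero $\mathcal H$-valued process that is periodically correlated with period $T$. Its *cycles*
$$Z_n=(X_{nT},\dots,X_{nT+T-1})'$$
form a stationary sequence in $\mathcal H^T$. We write $\mathcal K$ for the complexification of $\mathcal H^T$, and put $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\Lambda_S=(2\pi/S)\mathbb Z$. The spectral density operator is
$$\mathcal F_\theta=\frac1{2\pi}\sum_{h\in\mathbb Z}\operatorname{Cov}(Z_h,Z_0)e^{-ih\theta},$$
with eigenvalues $\lambda_1(\theta)\ge\lambda_2(\theta)\ge\cdots$. It satisfies $\mathcal F_{-\theta}=\overline{\mathcal F_\theta}$.

We allow $p$ scores per curve, that is, $r=pT$ scores per cycle. The letter $C$ denotes positive constants that depend only on the process and on $p$.

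**Definition 1.** A *scheme of period $S$* consists of elements $\Psi^n_{l,m},\Upsilon^n_{l,m}\in\mathcal H^T$, for $n,l\in\mathbb Z$ and $1\le m\le r$, which are $S$-periodic in $n$ and whose norms are summable in $l$. Its scores, reconstruction and risk are
$$Y_{n,m}=\sum_l\langle Z_{n-l},\Psi^n_{l,m}\rangle,\qquad \widetilde Z_n=\sum_{m=1}^r\sum_lY_{n+l,m}\Upsilon^{n+l}_{l,m},\qquad R=\frac1S\sum_{n=0}^{S-1}E\|Z_n-\widetilde Z_n\|^2 .$$
Write the composite filter as $\widetilde Z_n=\sum_{n'}A_{n,n'}Z_{n'}$. The scheme has *length at most $L$* if its coefficients vanish for $|l|>L$. It has *delay at most $2L$* if $A_{n,n'}=0$ for $n'>n+2L$. The infimum of $R$ over schemes of period $S$ and length at most $L$ is denoted by $D(S,L)$, for $1\le L\le\infty$.

Both $S$ and $L$ count cycles. Filters with any period in the original time index are covered, because a multiple of that period is a whole number of cycles. Length at most $L$ implies delay at most $2L$. A bound on the delay alone allows both filters to use the entire past.

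We will need the Fourier description of periodic operators. For $f\in\ell^2(\mathbb Z;\mathcal K)$, let $\hat f(\theta)=\sum_nf(n)e^{-in\theta}$. A bounded operator $A$ that commutes with the shift by $S$ acts as
$$\widehat{Af}(\theta)=\sum_{j=0}^{S-1}A(\theta,\theta+2\pi j/S)\,\hat f(\theta+2\pi j/S).$$
The $S\times S$ operator matrix attached to a coset of $\Lambda_S$ is a *fiber* of $A$. The *diagonal symbol* $A^\circ(\theta)=A(\theta,\theta)$ has the Fourier series
$$A^\circ(\theta)\sim\sum_h\Big(\frac1S\sum_{n=0}^{S-1}A_{n,n-h}\Big)e^{-ih\theta}.\tag{2.1}$$
Define
$$\tau(A)=\frac{2\pi}S\sum_{n=0}^{S-1}\operatorname{tr}A_{n,n}=\int_{\mathbb T}\operatorname{tr}A^\circ(\theta)\,d\theta,\qquad\|A\|_\tau^2=\tau(A^*A).$$
Since $\tau$ is the integral of the traces of the fibers, it obeys the usual rules for a trace. Moreover, $\|A\|_\tau^2\ge\int\|A^\circ(\theta)\|_{\mathcal S}^2d\theta$, where $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm. The same notation applies to operators from or to $\ell^2(\mathbb Z;\mathbb C^r)$. An operator-valued function of $\theta$ is identified with multiplication by it.

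A function on $\mathbb R$ *has spectrum in* a closed set if its distributional Fourier transform, in angular frequency, is supported there. Put
$$H(x)=\Big(\frac{\sin\pi x}{\pi}\Big)^2\Big\{\sum_{m\in\mathbb Z}\frac{\operatorname{sgn}m}{(x-m)^2}+\frac2x\Big\}.$$
We use the following results of Vaaler (1985, Lemma 5 and Theorems 6 and 9).

* The function $H$ is odd, has spectrum in $[-2\pi,2\pi]$, satisfies $|H|\le1$, and equals $\operatorname{sgn}$ on $\mathbb Z$.
* Its derivative is integrable, and
$$\tfrac12\int H'(x)e^{-2\pi itx}dx=\pi t(1-|t|)\cot\pi t+|t|,\qquad0<|t|<1.\tag{2.2}$$
* An integrable function with spectrum in $[-2\pi,2\pi]$ vanishes identically if it vanishes on $\mathbb Z$ together with its derivative.

For $x>0$, the identity $\sum_m(x-m)^{-2}=\pi^2/\sin^2\pi x$ gives
$$1-H(x)=\Big(\frac{\sin\pi x}\pi\Big)^2\Big\{\frac1{x^2}+2\sum_{m\ge1}\frac1{(x+m)^2}-\frac2x\Big\}.$$
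The expression in braces is twice the error of the trapezoidal rule for $\int_x^\infty y^{-2}dy$. Hence
$$\operatorname{sgn}x-H(x)=O(|x|^{-3}).\tag{2.3}$$

## 3 Period and length of principal component filters

We first describe the mechanism informally. With $S=1$, one retains $r$ eigenvalues at every frequency. This is the method of Kidziński, Kokoszka and Mohammadi Jouzdani (2016), and its error is $\int\sum_{m>r}\lambda_m$. If $\lambda_{r+1}$ at some frequencies exceeds $\lambda_r$ at others, it is better to retain all eigenvalues above a common threshold. The number retained then jumps as the frequency varies.

There are two obstacles to doing so. A finite filter cannot produce a jump. Also, a scheme of period $S$ has only $rS$ dimensions to share among each set of $S$ aliased frequencies, so each upward jump must be offset by a downward jump at an alias. The theorems below quantify both obstacles. Their proofs are given in Section 6.

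**Condition 1.** We have $Z_n=\sum_{k\ge0}\psi_k\xi_{n-k}$, where $\{\xi_n\}$ is white noise in $\mathcal H^T$ with finite second moment, and the $\psi_k$ are bounded operators with $\sum_k(1+k)\|\psi_k\|<\infty$.

Causal periodic functional ARMA models with geometrically decaying coefficients satisfy this condition. If $\Sigma$ is the covariance of $\xi_0$, then $\mathcal F$ is continuously differentiable and
$$\mathcal F_\theta=G_\theta G_\theta^*,\qquad G_\theta=(2\pi)^{-1/2}\sum_{k\ge0}\psi_k\Sigma^{1/2}e^{-ik\theta}.\tag{3.1}$$

**Condition 2.** There is $\mu>0$ such that $N(\theta)=\#\{m:\lambda_m(\theta)>\mu\}$ satisfies $\int_{\mathbb T}N=2\pi r$. The set $\mathcal C$ of frequencies at which $\mu$ is an eigenvalue is not empty. At each of them, this eigenvalue is simple and has a nonzero derivative.

If $\mathcal C$ were empty, we would have $N\equiv r$, and thresholding would coincide with the method for $S=1$. Given the rest of Condition 2, nonemptiness is equivalent to $\max\lambda_{r+1}>\min\lambda_r$.

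The set $\mathcal C$ is finite. Since the eigenvalues are even functions, it is symmetric and contains neither $0$ nor $\pi$. Let $u_1,\dots,u_J\in(-\pi,\pi)$ be the upward crossings, with slopes $v_1,\dots,v_J>0$. The downward crossings are $-u_1,\dots,-u_J$. From $\int N=2\pi N(\pi)-2\sum_ju_j$, we get
$$u_1+\dots+u_J\in\pi\mathbb Z,\tag{3.2}$$
and so $J\ge2$. Define
$$D_*=\int_{\mathbb T}\sum_{m:\lambda_m(\theta)\le\mu}\lambda_m(\theta)\,d\theta,\qquad\kappa=\frac{\pi^2}6(v_1+\dots+v_J).$$
The number $D_*$ is the classical error of thresholding. We will see that it is the infimum of the risk over all schemes.

**Theorem 1** (Length). *Under Conditions 1 and 2,*
$$\lim_{L\to\infty}L^2\Big(\inf_{S\ge1}D(S,L)-D_*\Big)=\kappa .$$
*The limit is unchanged if the infimum is taken over all schemes, of any period and length, with delay at most $2L$.*

**Definition 2.** A sequence of periods $S_L$ is *efficient* if $L^2(D(S_L,L)-D_*)\to\kappa$. The *mismatch* of a period $S$ is
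$$\rho(S)=\min_\sigma\max_{j\le J}\operatorname{dist}(u_j+u_{\sigma(j)},\Lambda_S),$$
where $\sigma$ ranges over the permutations of $\{1,\dots,J\}$.

Thus $\rho(S)=0$ exactly when the upward crossings can be matched with the downward ones modulo $2\pi/S$.

**Theorem 2** (Period). *Suppose Conditions 1 and 2 hold.*

*(a) For all $S\ge1$ and $1\le L\le\infty$,*
$$C^{-1}\big(L^{-2}+\rho(S)^2\big)\le D(S,L)-D_*\le C\big(L^{-2}+\rho(S)^2\big).$$

*(b) If $L\rho(S_L)\to0$, then $S_L$ is efficient.*

*(c) If $S_L$ is efficient and $S_L=o(L)$, then $L\rho(S_L)\to0$.*

In particular, a fixed period is efficient if and only if its mismatch is zero. The period of the data, $S=1$, is never efficient under these conditions. For illustration, if $J=2$, then (3.2) gives $\rho(2)=0$, so twice the period of the data is always efficient.

Since $\rho(S)\le\pi/S$, every sequence with $S_L/L\to\infty$ is efficient. We do not determine whether the condition in (b) is necessary when $S_L$ is comparable to $L$. The next result shows that much shorter periods typically suffice. This is useful because the number of filters to be stored is proportional to $S$.

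**Theorem 3** (Shortest period). *For each $J\ge2$, there is a set $\mathcal N_J$ of zero $(J-1)$-dimensional Lebesgue measure in the hyperplanes (3.2) with the following property. Suppose Conditions 1 and 2 hold and $(u_1,\dots,u_J)\notin\mathcal N_J$. Fix any $\kappa'>\kappa$, and let $S_{\min}(L)$ be the least $S$ for which $D(S,L)\le D_*+\kappa'L^{-2}$. Then*
$$\lim_{L\to\infty}\frac{\log S_{\min}(L)}{\log L}=1-\frac1{\lceil J/2\rceil}.$$

The exponent is $1/2$ for six or eight crossings, $2/3$ for ten or twelve, and so on.

## 4 Construction of the filters

This section defines the schemes that give the upper bounds. The retained part of the spectrum is arranged into arcs, and the arcs are glued into circles by matching their ends. Fourier bases on these circles then provide the filters.

Exact gluing requires a small displacement of the crossings. Let $\rho_2(S)$ be defined as $\rho(S)$, but with $\sigma$ restricted to involutions, which may have fixed points.

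**Lemma 1.** *We have $\rho\le\rho_2\le J\rho$. For every $S$, there are an involution $\sigma$ and numbers $u_j'$ such that*
$$u_j'+u'_{\sigma(j)}\in\Lambda_S,\qquad\sum_ju_j'=\sum_ju_j,\qquad\eta:=\max_j|u_j'-u_j|\le J^3\rho(S).\tag{4.1}$$

The proof is in Section 6. Let $\Pi_\theta$ be the spectral projection of $\mathcal F_\theta$ for $(\mu,\infty)$. For $c\in\mathcal C$, let $\lambda_c(\theta)$ be the eigenvalue that crosses $\mu$ at $c$, let $\varphi_c(\theta)$ be a $C^1$ unit eigenvector for it, and put $\epsilon_c=\operatorname{sgn}\lambda_c'(c)$.

Fix $\delta>0$ so small that the points of $\mathcal C\cup\{0,\pi\}$ are more than $20\delta$ apart, and that $\lambda_c$ is simple and $\varphi_c$ is defined within $5\delta$ of $c$. The construction assumes $\eta\le\delta$. All its error terms are uniform in $S$.

**Step 1: arcs.** We choose orthonormal $C^1$ frames for the range of $\Pi_\theta$ as follows.

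* Within $5\delta$ of $c\in\mathcal C\cap(0,\pi)$, take a frame for the eigenvalues larger than $\lambda_c$. Adjoin $\varphi_c$ on the side where $\lambda_c>\mu$.
* Near $0$, apply $\Pi_\theta$ to a real orthonormal basis of the range of $\Pi_0$, and use the Gram–Schmidt procedure. Do the same near $\pi$.
* On the intervening subintervals of $(0,\pi)$, the projection is $C^1$ and has constant rank. The frames prescribed near the two ends can be joined because the unitary group is connected.
* Extend to negative frequencies by complex conjugation.

Following each frame vector as $\theta$ varies gives a compact oriented one-dimensional manifold $\mathcal M$, an orientation-preserving local isometry $\vartheta:\mathcal M\to\mathbb T$, and a $C^1$ map $e:\mathcal M\to\mathcal K$. For $\theta\notin\mathcal C$, the vectors $e(z)$ with $\vartheta(z)=\theta$ form an orthonormal basis of the range of $\Pi_\theta$.

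The manifold has length $2\pi r$. It consists of $J$ arcs, each running from an upward crossing to a downward one, and at most $r$ circles. It carries an involution $z\mapsto z^*$ with
$$\vartheta(z^*)=-\vartheta(z),\qquad e(z^*)=\overline{e(z)}.$$
Prolong every arc by $4\delta$ at both ends, using $e=\varphi_c$, and call the result $\mathcal M^+$. The vectors lying over any one frequency are still orthonormal.

**Step 2: gluing.** Obtain $\mathcal M'\subset\mathcal M^+$ by moving the ends of $\mathcal M$ from $\pm u_j$ to $\pm u_j'$. By (4.1), the length remains $2\pi r$. For each $j$, glue the end over $-u'_{\sigma(j)}$ to the end over $u_j'$. This produces a union $\mathcal O$ of at most $J+r$ oriented circles, each longer than $\delta$. Because $\sigma$ is an involution, $z\mapsto z^*$ descends to an orientation-reversing isometry of $\mathcal O$.

The gluing map extends to a local isometry $\gamma:\mathcal M^+\to\mathcal O$, which lays each overhanging piece onto the adjacent arc. A point of $\mathcal O$ has at most two preimages. If it has two, their frequencies are distinct in $\mathbb T$ and congruent modulo $\Lambda_S$. Consequently, there is a function $\omega$ on $\mathcal O$ with
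$$\omega(\gamma z)=e^{-iS\vartheta(z)}.$$

**Step 3: tapers.** Parametrize an arc of $\mathcal M'$ by arclength $y\in[-a,a]$. The even integrable function
$$\tfrac12H\big(L(a+y)/\pi\big)+\tfrac12H\big(L(a-y)/\pi\big)$$
has spectrum in $[-2L,2L]$. Sum its translates by multiples of $2\pi(r+1)$ and add $CL^{-3}$. For a suitable $C$, the bound $|H|\le1$ and (2.3) show that the result is a nonnegative cosine polynomial in $y/(r+1)$. By the Fejér–Riesz theorem, it equals $|s(y)|^2$, where $s$ is a trigonometric polynomial with real coefficients and spectrum in $[-L,L]$.

Use the same $s$ on arcs exchanged by the involution, and put $s=1$ on the circles of $\mathcal M$. Then $s(z^*)=\overline{s(z)}$, and $s$ is bounded on $\mathbb R$ uniformly in $L$ and $S$.

Fix a smooth function $\chi:\mathcal M^+\to[0,1]$ with $\chi(z^*)=\chi(z)$. Let it equal one on $\mathcal M$ and on the first $2\delta$ of each prolongation, and zero on the last $\delta$. Put $\beta=\chi s$. By (2.3),
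$$|\beta(z)|^2=\tfrac12\big(1+H(Lx/\pi)\big)+O(L^{-3}).\tag{4.2}$$
Here $x$ is the signed distance from $z$ to the nearer end of its arc of $\mathcal M'$, counted positive inside, and $x=\infty$ on circles. Since $H$ is odd,
$$W(y):=\sum_{\gamma z=y}|\beta(z)|^2=1+O(L^{-3}),\qquad y\in\mathcal O.\tag{4.3}$$

**Step 4: filters.** Define $V:L^2(\mathcal O,dy/2\pi)\to\ell^2(\mathbb Z;\mathcal K)$ by
$$\widehat{Vg}(\theta)=\sum_{z\in\mathcal M^+:\ \vartheta(z)=\theta}\beta(z)\,g(\gamma z)\,e(z).\tag{4.4}$$
Then $V^*V$ is multiplication by $W$, and $V(\omega g)$ is $Vg$ shifted by $S$. Call $g$ *symmetric* if $g(y^*)=\overline{g(y)}$. The function $\omega$ is symmetric, and $Vg$ is real whenever $g$ is symmetric.

For $t\in\mathbb R$, let $E_t=\{g:g'=-itg\text{ on }\mathcal O\}$. A circle of length $\ell$ contributes one dimension to $E_t$ for each $t\in(2\pi/\ell)\mathbb Z$, and $L^2(\mathcal O)$ is the orthogonal sum of these spaces. Each $E_t$ is invariant under the conjugation $g\mapsto\overline{g(\cdot^*)}$, so it has a symmetric orthonormal basis. Also, $\omega E_t=E_{t+S}$.

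For any bounded interval $I$, the sum $\sum_{t\in I}\dim E_t$ differs from $r|I|$ by at most $J+r$. By periodicity, it equals $rS$ for $I=[0,S)$. Listing basis vectors in increasing order of $t$, we obtain a symmetric orthonormal basis $\{g_k,k\in\mathbb Z\}$ with
$$g_k\in E_{t_k},\qquad g_{k+rS}=\omega g_k,\qquad|t_k-k/r|\le C.$$

Finally, fix $\zeta\in(0,1)$ and put
$$f_k=Vg_k,\qquad\tilde f_k(n)=f_k(n)\,\mathbf 1\{|n-t_k|\le(1+\zeta)L\}.$$
The coefficients
$$\Psi^n_{l,m}=\Upsilon^n_{l,m}=\tilde f_{rn+m-1}(n-l)\tag{4.5}$$
are real. They define a scheme of period $S$ and length at most $(1+\zeta)L+C$, with exactly $r$ scores in every cycle.

## 5 Application to a moving average model

The phenomena of Section 3 already occur for $T=p=1$. Let $a_1<a_2<a_3$ be the angles of a triangle. Let $X_t$ have independent MA(1) coordinates along three orthonormal functions, with spectral densities
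$$3+\cos\theta-\cos a_j,\qquad j=1,2,3.$$
The $j$th density exceeds $3$ exactly when $|\theta|<a_j$. Since $a_1+a_2+a_3=\pi$, Conditions 1 and 2 hold with
$$\mu=3,\qquad u_j=-a_j,\qquad\kappa=\frac{\pi^2}6(\sin a_1+\sin a_2+\sin a_3).$$

Time-invariant dynamic PCA retains the third coordinate and discards the others. Its excess risk is
$$D(1,\infty)-D_*=2\pi\cos a_3+2\sum_{j=1}^3(\sin a_j-a_j\cos a_j).$$
For the angles $\pi/6,\pi/3,\pi/2$, it explains about $39\%$ of the variance, while $D_*$ corresponds to about $45\%$. An advantage of periodic filters over time-invariant ones is therefore not, by itself, evidence of periodic correlation.

Inspection of the four involutions of $\{1,2,3\}$ shows that $\rho(S)=0$ if and only if either $\pi-a_j\in\Lambda_S$ for some $j$, or $2a_j\in\Lambda_S$ for all $j$. For the triangle above, the efficient fixed periods are thus the multiples of $3$ and the multiples of $4$.

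In general, an efficient fixed period exists if and only if at least one angle is a rational multiple of $\pi$. For almost every triangle, Theorem 3 gives $S_{\min}(L)=L^{1/2+o(1)}$, although the series is stationary and uncorrelated beyond lag one.

## 6 Proofs of the results of Section 3

We begin with the lemma stated in Section 4, followed by a formula for the risk and an extremal problem.

**Proof of Lemma 1.** Take a permutation attaining $\rho(S)$. In each cycle of even length, pair consecutive indices. In a cycle $j_1,\dots,j_m$ of odd length, with $j_{m+1}=j_1$, we have
$$2u_{j_1}=\sum_{i=1}^m(-1)^{i-1}(u_{j_i}+u_{j_{i+1}}).$$
Make $j_1$ a fixed point and pair the remaining indices consecutively. This proves $\rho_2\le J\rho$.

Let $\sigma$ attain $\rho_2(S)$. Write $u_j+u_{\sigma(j)}\in\Lambda_S+\Delta_j$, with $\Delta_j=\Delta_{\sigma(j)}$ and $|\Delta_j|\le\rho_2(S)$. By (3.2), $\sum_j\Delta_j\in\Lambda_S$. If this sum is zero, take $u_j'=u_j-\Delta_j/2$.

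Otherwise, $2\pi/S\le J\rho_2(S)$. In that case, replace $\sigma$ by the identity, round $u_2,\dots,u_J$ to the nearest multiples of $\pi/S$, and choose $u_1'$ to preserve the sum. By (3.2), $u_1'$ is also a multiple of $\pi/S$. Finally, $\eta\le J\pi/(2S)\le J^3\rho(S)$. ∎

Call an $S$-periodic orthogonal projection $P$ on $\ell^2(\mathbb Z;\mathcal K)$ *admissible* if almost all its fibers have rank $rS$. For such $P$, put $\mathcal E(P)=\tau\big((\mathcal F-\mu)(\Pi-P)\big)$.

**Lemma 2.** *For admissible $P$,*
$$\mathcal E(P)=\big\|\,|\mathcal F-\mu|^{1/2}(P-\Pi)\big\|_\tau^2=\int_{\mathbb T}\sum_{(\lambda,\varphi)}|\lambda-\mu|\,\big|\langle P^\circ(\theta)\varphi,\varphi\rangle-\mathbf 1\{\lambda>\mu\}\big|\,d\theta,\tag{6.1}$$
*where the sum runs over a complete orthonormal eigensystem of $\mathcal F_\theta$. If $A$ is the composite filter of a scheme of period $S$, there is an admissible $P$ with $PA=A$. For any such $P$,*
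$$R-D_*=\mathcal E(P)+\|(P-A)G\|_\tau^2.\tag{6.2}$$

**Proof.** The last expression in (6.1) equals $\mathcal E(P)$ because $0\le P^\circ\le I$. Relative to $\Pi$, the diagonal blocks of $(P-\Pi)^2$ are $\Pi(I-P)\Pi$ and $(I-\Pi)P(I-\Pi)$. This gives the middle expression.

The operator $A$ factors through $\ell^2(\mathbb Z;\mathbb C^r)$, so its fibers have rank at most $rS$. Complete their ranges measurably to dimension $rS$, by applying the Gram–Schmidt procedure to a fixed basis. This defines $P$.

The ranges of $I-P$ and $P-A$ are orthogonal. Hence
$$R=\|(I-A)G\|_\tau^2=\tau\big((I-P)\mathcal F\big)+\|(P-A)G\|_\tau^2.$$
Subtract $D_*=\tau((I-\Pi)\mathcal F)$ and use $\tau(P)=\tau(\Pi)=2\pi r$. ∎

We record two consequences. Put $b(\theta)=\operatorname{tr}P^\circ(\theta)-N(\theta)$. By Condition 2, every eigenvalue $\lambda$ of $\mathcal F_\theta$ satisfies $|\lambda-\mu|\ge C^{-1}\operatorname{dist}(\theta,\mathcal C)$. Therefore, (6.1) yields
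$$\int_{\mathbb T}\operatorname{dist}(\theta,\mathcal C)\,|b(\theta)|\,d\theta\le C\,\mathcal E(P).\tag{6.3}$$
Since the fibers of $P$ have trace $rS$, we also have, almost everywhere,
$$N_S(\theta):=\sum_{j=0}^{S-1}N(\theta+2\pi j/S)-rS=-\sum_{j=0}^{S-1}b(\theta+2\pi j/S).\tag{6.4}$$

The next lemma is proved by the interpolation method customary for band-limited extremal problems.

**Lemma 3.** *Let $g:\mathbb R\to[-1,1]$ be measurable, with spectrum in $[-2\pi,2\pi]$. Then*
$$I(g):=\int_{\mathbb R}x\,(\operatorname{sgn}x-g(x))\,dx\ge\frac16,$$
*with equality if and only if $g=H$ almost everywhere.*

**Proof.** The right side of (2.2) is $1-\pi^2t^2/3+O(|t|^3)$. Integration by parts gives
$$\int(\operatorname{sgn}x-H(x))e^{-2\pi itx}dx=\frac{\pi t}{3i}+O(t^2).$$
By (2.3), we may differentiate at zero, and we obtain $I(H)=1/6$.

The integrand of $I(g)$ is nonnegative, so we may assume that it is integrable. Take the entire version of $g$. Then $q(x)=x(H(x)-g(x))$ is integrable with spectrum in $[-2\pi,2\pi]$. By Bernstein's inequality, so are its derivatives. Poisson summation gives
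$$I(g)-I(H)=\int q=\sum_{m\in\mathbb Z}q(m)=\sum_{m\in\mathbb Z}m\,(\operatorname{sgn}m-g(m))\ge0.$$

In the case of equality, $g(m)=\operatorname{sgn}m$ for $m\ne0$. These are extreme values of both $g$ and $H$, so $g'(m)=H'(m)=0$. Thus $q$ vanishes on $\mathbb Z$, and $q'$ vanishes on $\mathbb Z\setminus\{0\}$. Poisson summation for $q'$ gives $q'(0)=\int q'=0$. Hence $q=0$. ∎

**Proposition 1.** *Consider a sequence of schemes of arbitrary periods, with delay at most $2L$ and risk $R_L=D_*+O(L^{-2})$, where $L\to\infty$. Let $P_L$ be as in Lemma 2. For $c\in\mathcal C$ and $|x|\le\delta L/\pi$, put*
$$g_{c,L}(x)=\epsilon_c\big(2\langle P_L^\circ(\theta)\varphi_c(\theta),\varphi_c(\theta)\rangle-1\big),\qquad\theta=c+\pi x/L,$$
*and put $g_{c,L}=0$ elsewhere. Along any subsequence on which each $g_{c,L}$ has a weak-star limit $g_c$ in $L^\infty(\mathbb R)$, the limits have spectrum in $[-2\pi,2\pi]$, and*
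$$\liminf L^2(R_L-D_*)\ge\frac{\pi^2}2\sum_{c\in\mathcal C}|\lambda_c'(c)|\,I(g_c)\ge\kappa.\tag{6.5}$$

**Proof.** Fix $c$, and put $\varphi=\varphi_c(c)$ and $w=G_c^*\varphi/\mu$, so that $G_cw=\varphi$. Consider
$$a_L(\theta)=\langle A_L^\circ(\theta)G_\theta w,\varphi\rangle,\qquad p_L(\theta)=\langle P_L^\circ(\theta)G_\theta w,\varphi\rangle.$$
The functions $p_L$ are uniformly bounded. By continuity of $G$ and $\varphi_c$, the functions $p_L(c+\pi x/L)$ converge to $(1+\epsilon_cg_c)/2$ as tempered distributions.

By (6.2), $\|a_L-p_L\|_{L^2(\mathbb T)}=O(L^{-1})$. Hence $(a_L-p_L)(c+\pi x/L)$ has $L^2$ norm $O(L^{-1/2})$ on every unit interval, uniformly. It follows that $a_L(c+\pi x/L)$ has the same limit.

By (2.1), (3.1) and the bound on the delay, $a_L$ contains only the terms $e^{-ih\theta}$ with $h\ge-2L$. Its rescaled version thus has spectrum in $(-\infty,2\pi]$, and so does $g_c$. Since $g_c$ is real, its spectrum is symmetric and lies in $[-2\pi,2\pi]$.

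Now fix $M>0$. In (6.1), keep only the eigenvalue $\lambda_c$ on $|\theta-c|\le\pi M/L$, for each $c$. After multiplication by $L^2$, its contribution converges to
$$\frac{\pi^2}2|\lambda_c'(c)|\int_{-M}^Mx\,(\operatorname{sgn}x-g_c(x))\,dx.$$
Let $M\to\infty$. The second inequality in (6.5) follows from Lemma 3 and $\sum_c|\lambda_c'(c)|=2\sum_jv_j$. ∎

**Proposition 2.** *Every scheme of period $S$ satisfies $R-D_*\ge C^{-1}\rho(S)^2$.*

**Proof.** On the circle $\mathbb R/\Lambda_S$, the function $N_S$ is an integer-valued step function. Each $c\in\mathcal C$ contributes the jump $\epsilon_c$ at its image. These images cut the circle into at most $2J$ open arcs. Let $\ell$ be the largest length of an arc on which $N_S\ne0$, with $\ell=0$ if there is none. By (6.2)–(6.4),
$$\frac{\ell^2}4\le\int_{\mathbb R/\Lambda_S}\operatorname{dist}(\theta,\mathcal C+\Lambda_S)\,|N_S(\theta)|\,d\theta\le C(R-D_*).$$

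Remove the arcs on which $N_S=0$. Each connected component of what remains has length at most $2J\ell$ and total jump zero. It therefore contains equally many upward and downward crossings. Matching them within components gives $\rho(S)\le2J\ell$. ∎

**Proposition 3.** *As $L\to\infty$, uniformly in $S$,*
$$D(S,L)-D_*\le(\kappa+o(1))L^{-2}+C\rho(S)^2.$$

**Proof.** If $J^3\rho(S)>\delta$, the zero scheme suffices for large $C$. Otherwise, use the scheme (4.5) with $\zeta$ fixed. All estimates below are uniform in $S$.

*Truncation.* We first show that
$$\sup_k\|f_k-\tilde f_k\|_{\ell^2}=o(L^{-1}).\tag{6.6}$$
By (4.4), $f_k(n)$ is a sum, over the components of $\mathcal M^+$, of terms
$$\alpha_{k,n}\int_{\mathbb R}w(y)s(y)e^{i(n-t_k)y}\,dy,\qquad|\alpha_{k,n}|\le C.\tag{6.7}$$
On an arc, $w=\chi e$. On a circle of length $\ell$, take $w=\chi_0e$, where $\chi_0$ is smooth and compactly supported and its translates by $\ell\mathbb Z$ sum to one. In either case, $w$ is a translate of one of finitely many fixed, compactly supported $C^1$ functions.

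Let $\phi$ be an even Schwartz function with integral one and spectrum in $[-1,1]$. Let $w_L$ be the convolution of $w$ with $\zeta L\phi(\zeta L\,\cdot)$. Since $w'$ is uniformly continuous and $\int y\phi(y)dy=0$, we have $\|w-w_L\|_\infty=o(L^{-1})$. At distance $d\ge1$ from the support of $w$, we have $\|w_L\|=O(L^{-2}d^{-3})$. Consequently,
$$\sum_{j\in\mathbb Z}\|w-w_L\|_{L^2[2\pi j,2\pi(j+1)]}=o(L^{-1}).$$

The product $w_Ls$ has spectrum in $[-(1+\zeta)L,(1+\zeta)L]$. For $|n-t_k|>(1+\zeta)L$, we may therefore replace $w$ by $w-w_L$ in (6.7). Parseval's identity on each interval $[2\pi j,2\pi(j+1)]$ and Minkowski's inequality now give (6.6).

*Comparison with a projection.* Identify $L^2(\mathcal O)$ with $\ell^2(\mathbb Z;\mathbb C^r)$ through the basis $\{g_k\}$, and define $\widetilde Vg_k=\tilde f_k$. Both $V$ and $\widetilde V$ are $S$-periodic, and the composite filter is $A=\widetilde V\widetilde V^*$. By (6.6), $\|\widetilde V-V\|_\tau=o(L^{-1})$.

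By (4.3) and (6.6), the entries of the matrix $\widetilde V^*\widetilde V-I$ are uniformly $o(L^{-1})$. Each row and column has $O(L)$ nonzero entries, so its operator norm tends to zero. In particular, $\widetilde V$ is uniformly bounded, and
$$\|\widetilde V^*\widetilde V-I\|_\tau\le\|W-I\|_\tau+(\|V\|+\|\widetilde V\|)\|\widetilde V-V\|_\tau=o(L^{-1}).$$
For large $L$, the operators
$$P=VW^{-1}V^*,\qquad\widetilde P=\widetilde V(\widetilde V^*\widetilde V)^{-1}\widetilde V^*$$
are thus admissible projections. They satisfy $\widetilde PA=A$ and $\|\widetilde P-A\|_\tau+\|\widetilde P-P\|_\tau=o(L^{-1})$. Apply (6.2) to $\widetilde P$, and use the triangle inequality in (6.1). This gives
$$R-D_*\le(1+\zeta)\,\mathcal E(P)+o(L^{-2}).\tag{6.8}$$

*The value of $\mathcal E(P)$.* Distinct points with the same image under $\gamma$ lie over distinct frequencies. Hence (4.4) implies
$$P^\circ(\theta)=\sum_{\vartheta(z)=\theta}\frac{|\beta(z)|^2}{W(\gamma z)}\,e(z)\otimes e(z).$$
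By (4.3),
$$\mathcal E(P)=\int_{\mathcal M^+}\big\langle(\mathcal F_{\vartheta(z)}-\mu)e(z),e(z)\big\rangle\big(\mathbf 1_{\mathcal M}(z)-|\beta(z)|^2\big)\,dz+O(L^{-3}).$$
Replacing $\mathbf 1_{\mathcal M}$ by $\mathbf 1_{\mathcal M'}$ changes the integral by $O(\eta^2)$. Let $c'$ denote the displaced position of $c$. By (4.2) and (2.3), the integral then equals
$$\frac12\sum_{c\in\mathcal C}\int_{-\delta}^\delta\big(\lambda_c(c'+\epsilon_cx)-\mu\big)\big(\operatorname{sgn}x-H(Lx/\pi)\big)\,dx+O(L^{-3}).$$

The second factor is odd, so $\mu$ may be replaced by $\lambda_c(c')$. Rescale $x$, and use the uniform continuity of $\lambda_c'$, dominated convergence and $I(H)=1/6$. The expression becomes
$$\frac{\pi^2}{12L^2}\sum_{c\in\mathcal C}\epsilon_c\lambda_c'(c')+o(L^{-2}).$$
If $\eta\le L^{-1/2}$, this is $(\kappa+o(1))L^{-2}$. Otherwise, it is $O(\eta^2)$. By (4.1) and (6.8),
$$R-D_*\le\big((1+\zeta)\kappa+o(1)\big)L^{-2}+C\rho(S)^2,$$
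with $C$ independent of $\zeta$.

To meet the length constraint, carry out the construction with $\lfloor L/(1+2\zeta)\rfloor$ in place of $L$. Since $\zeta$ is arbitrary, the claim follows. ∎

**Proof of Theorem 1.** The upper bound follows from Proposition 3 with $S=L^2$, because $\rho(S)\le\pi/S$.

Suppose that schemes with delay at most $2L$ satisfied $L^2(R_L-D_*)\le\kappa''<\kappa$ for infinitely many $L$. By weak-star compactness, Proposition 1 would apply along a subsequence, contradicting (6.5). Schemes of length at most $L$ have delay at most $2L$, so both assertions follow. ∎

**Proof of Theorem 2.** Part (a) follows from Theorem 1 and Propositions 2 and 3. For the finitely many small values of $L$, use the monotonicity of $D(S,L)$ in $L$ for the lower bound and the zero scheme for the upper bound. The upper bound for $L=\infty$ follows by letting $L$ grow. Part (b) follows from Theorem 1 and Proposition 3.

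For part (c), choose schemes of period $S=S_L$ and length at most $L$ with $L^2(R_L-D_*)\to\kappa$. By Proposition 1 and the equality case of Lemma 3, every $g_{c,L}$ converges weak-star to $H$.

Near $c$, the eigenvalues other than $\lambda_c$ are separated from $\mu$. By (6.1), their contribution to $b$ there has $L^1$ norm $O(L^{-2})$. Consequently,
$$b(c+\pi x/L)\longrightarrow\tfrac12\epsilon_c\,(H-\operatorname{sgn})(x)\tag{6.9}$$
weakly in $L^1$ on bounded intervals. In addition, (6.3) gives, for every $M>0$ and all large $L$,
$$L\int_{\operatorname{dist}(\theta,\mathcal C)>\pi M/L}|b(\theta)|\,d\theta\le C/M.\tag{6.10}$$

It suffices to show that every subsequence has a further subsequence on which $L\rho(S_L)\to0$. For $c,c_0\in\mathcal C$, take a representative of $c-c_0$ modulo $\Lambda_{S}$ of least absolute value, and multiply it by $L/\pi$. Pass to a subsequence on which all these numbers converge in $[-\infty,\infty]$. Finiteness of the limit is an equivalence relation on $\mathcal C$. Fix a class $\mathcal C_0$ and a point $c_0$ in it, and let $x_c$ be the limit for $c\in\mathcal C_0$.

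Let $\phi$ be smooth with compact support, and put
$$\Phi_L(\theta)=\sum_{\nu\in\Lambda_S}\phi\big(L(\theta-c_0-\nu)/\pi\big).$$
Since $S=o(L)$, the summands eventually have disjoint supports. Thus $\Phi_L$ is uniformly bounded. Locally uniformly in $x$, the function $\Phi_L(c+\pi x/L)$ tends to $\phi(x+x_c)$ if $c\in\mathcal C_0$, and to zero otherwise. By (6.4), (6.9) and (6.10),
$$\int_{\mathbb R}N_S(c_0+\pi x/L)\phi(x)\,dx=-\frac L\pi\int_{\mathbb T}b\,\Phi_L\,d\theta\longrightarrow\frac12\sum_{c\in\mathcal C_0}\epsilon_c\int_{\mathbb R}(\operatorname{sgn}-H)(x-x_c)\,\phi(x)\,dx.$$

The distributional derivative of the step function $N_S(c_0+\pi x/L)$ tends to the signed measure $\sum_{c\in\mathcal C_0}\epsilon_c\delta_{x_c}$, where $\delta_x$ is the unit mass at $x$. In the derivative of the limit above, the sign functions produce exactly this measure. The remaining terms must cancel:
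$$\sum_{c\in\mathcal C_0}\epsilon_cH'(x-x_c)=0\qquad\text{for all }x.$$

By (2.2), the Fourier transform of $H'$ does not vanish near zero. Hence the entire function $\sum_{c\in\mathcal C_0}\epsilon_ce^{-2\pi itx_c}$ vanishes identically. Each value of $x_c$ is therefore taken by equally many upward and downward crossings. Matching these, in every class, proves $L\rho(S_L)\to0$. ∎

**Proof of Theorem 3.** If $J=2$, then $\rho(2)=0$, so $S_{\min}(L)\le2$ for large $L$. Let $J\ge3$ and $d=\lceil J/2\rceil-1$. Write $\|x\|_{\mathbb Z}$ for the distance from $x$ to $\mathbb Z$.

To an orbit $O=\{j,\sigma(j)\}$ of an involution, attach the number $\alpha_O=(u_j+u_{\sigma(j)})/2\pi$. Then
$$\rho_2(S)=\frac{2\pi}S\min_\sigma\max_O\|S\alpha_O\|_{\mathbb Z}.$$
Every involution has at least $d+1$ orbits. Any $d$ of them omit some index. They therefore define an affine map of each hyperplane (3.2) onto $\mathbb R^d$, and preimages of null sets under this map are null.

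By the Borel–Cantelli lemma, almost every $\alpha\in\mathbb R^d$ has the following property: for every $\zeta>0$ there is $C_\zeta$ such that
$$\max_{i\le d}\|q\alpha_i\|_{\mathbb Z}\ge C_\zeta^{-1}q^{-1/d-\zeta}\qquad\text{for all integers }q\ge1.\tag{6.11}$$
Let $\mathcal N_J$ be the null set on which this fails for some involution and some choice of $d$ orbits.

Outside $\mathcal N_J$, Lemma 1 and (6.11) give $\rho(S)\ge C_\zeta^{-1}S^{-1-1/d-\zeta}$. By Proposition 2, $\rho(S_{\min}(L))=O(L^{-1})$. Letting $\zeta\to0$, we obtain
$$\liminf_{L\to\infty}\frac{\log S_{\min}(L)}{\log L}\ge\frac d{d+1}.$$

For the reverse inequality, fix an involution with exactly $d+1$ orbits, with attached numbers $\alpha_1,\dots,\alpha_{d+1}$. By (3.2), $\sum_O|O|\alpha_O$ is an integer. Hence $2\alpha_{d+1}$ is an integer combination of $1,\alpha_1,\dots,\alpha_d$.

Let $a>d/(d+1)$ and $Q=\lceil L^a\rceil$. Dirichlet's theorem gives an integer $1\le q\le Q$ with
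$$\max_{i\le d}\|q\alpha_i\|_{\mathbb Z}\le Q^{-1/d}.$$
By (6.11), $q\ge C_\zeta^{-1}Q^{1/(1+d\zeta)}$. Therefore,
$$\rho(2q)\le Cq^{-1}Q^{-1/d}\le C_\zeta\,Q^{-1/d-1/(1+d\zeta)},$$
which is $o(L^{-1})$ for small $\zeta$. By Theorem 2(b), the periods $2q$ are efficient, so $S_{\min}(L)\le2Q$ for large $L$. Let $a$ decrease to $d/(d+1)=1-1/\lceil J/2\rceil$. ∎
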